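# Which linear systems are reachable under some bounded convex constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained linear system is reachable if every feasible state can be reached from the origin. We ask when a bounded output constraint can be chosen so that this holds. We consider controllable discrete-time systems with independent outputs, and compact convex constraint sets with the origin in their interior. A suitable centered ellipsoid exists if and only if the system has no invariant zeros in the open unit disc and can be squared down without creating zeros in the closed unit disc. Deciding this is NP-hard. If the number of outputs exceeds the rank of the transfer matrix by one, no other symmetric set does better. In general this fails: we construct a single-input system that is reachable under a cube but under no centered ellipsoid. The gap is at most logarithmic. If the excess is $p\ge1$, reachability under a symmetric set implies that the system can be squared down without creating zeros in a disc of radius of order $1/\log(2p)$.

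## 1. Introduction

Bounds on the inputs and states of a plant restrict both the states from which it can operate and the states to which it can be driven. The constrained plant is called reachable if the second set contains the first. For bounded inputs alone, the theory is classical [3]. Heemels and Camlibel [4] treated conic state and input constraints for right-invertible systems. Their invertibility assumption was weakened by Kaba and Camlibel [2], and further by Eising and Camlibel [5].

Kaba and Camlibel [1] then considered constraint sets $\mathcal Y$ that are convex but not conic. The necessity of their conditions requires that $\mathcal Y$ and a certain subspace $\mathcal K(\Sigma)$ add up to the whole output space. For bounded $\mathcal Y$, this means that the system is right-invertible. It excludes, for instance, a single-input plant with bounds on the input and on one state. They also give an example of just this kind which is nevertheless reachable under a square constraint.

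That example suggests the question studied here: for which systems does *some* bounded constraint set give reachability? Related work concerns controllability within a given polytope [6] and the relation between feasible and null-controllable states [7]. We know of no earlier treatment of this existence question.

For controllable systems with independent outputs, we answer it completely for centered ellipsoids. The criterion involves the zeros that appear when the outputs are combined to make the system right-invertible. The same criterion applies to all symmetric sets when there is one output too many. Our main construction shows that it does not apply in general, even to the cube. We then bound the advantage that an arbitrary symmetric set can have.

Section 2 states the problem and Section 3 sets up the tools. The results are in Section 4 and their proofs are in Section 5. Section 6 lists what remains open.

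## 2. Problem formulation

Let $\Sigma=\Sigma(A,B,C,D)$ be the system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^s$. A *body* is a compact convex set with the origin in its interior. It is *symmetric* if it equals its negative. Ellipsoids are always centered at the origin.

Given a body $\mathcal Y\subset\mathbb R^s$, a trajectory is *admissible* if all its outputs lie in $\mathcal Y$. A state is *feasible* if an admissible trajectory on $\mathbb N=\{0,1,\dots\}$ starts from it. Following [1], we call $(\Sigma,\mathcal Y)$ *reachable* if every feasible state is the endpoint of a finite admissible trajectory from the origin.

The following is assumed throughout.

**Assumption 2.1.** The pair $(A,B)$ is controllable and $[C\ \ D]$ is surjective.

We seek conditions on $\Sigma$ under which $(\Sigma,\mathcal Y)$ is reachable for every body, or for some body in a given class.

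## 3. Preliminaries

We write $\operatorname{sr}$ for the spectral radius, $\operatorname{ri}$ for the relative interior, and $\sigma$ for the shift $(\sigma v)_k=v_{k+1}$. Let $r$ be the normal rank of the transfer matrix, and put $p=s-r$. Thus $\Sigma$ is right-invertible exactly when $p=0$.

### 3.1. Polynomial models

By controllability, a unimodular right factor brings $[A-\lambda I\ \ B]$ to $[I\ \ 0]$. Let $W$ consist of the last $m$ columns of that factor. Then $(x,u)=W(\sigma)\eta$ is a bijection between sequences $\eta$ in $\mathbb R^m$ and trajectories, on $\mathbb N$ as well as on $\mathbb Z$. Its inverse is also polynomial in $\sigma$. Using the Smith form, we choose $W$ so that
$$y=P(\sigma)v,\qquad v_i=\Delta_i(\sigma)\eta_i\quad(1\le i\le r).\tag{3.1}$$
Here the $\Delta_i$ are nonzero polynomials whose roots are the invariant zeros of $\Sigma$. The $s\times r$ polynomial matrix $P$ has full column rank at every complex point, so it has a polynomial left inverse. Its rows are linearly independent over $\mathbb R$, because $[C\ \ D]$ is surjective.

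Conversely, let $P$ have these properties, and let $N\ge\max\{1,\deg P\}$. The shift register with state $(v_k,\dots,v_{k+N-1})$, input $v_{k+N}$ and output $P(\sigma)v$ satisfies Assumption 2.1 and has no invariant zeros. We denote it by $\Sigma_P$.

### 3.2. Squaring down

Let $L\in\mathbb R^{r\times s}$ satisfy $\det LP\not\equiv0$. Then $\Sigma(A,B,LC,LD)$ is right-invertible, and its invariant zeros are those of $\Sigma$ together with the roots of $\det LP$. This operation is known as *squaring down*; see [8]. We define the *squaring-down radius*
$$\varrho(\Sigma)=\sup_{L}\ \inf\{|\lambda|:\det LP(\lambda)=0\}\in(0,\infty].$$
Thus $\varrho(\Sigma)>1$ means that $\Sigma$ can be squared down without creating zeros in the closed unit disc.

### 3.3. The backward system

Choose output coordinates $y=(z,w)\in\mathbb R^p\times\mathbb R^r$ in which $P(0)=\begin{bmatrix}0\\ I\end{bmatrix}$. Put $\xi_k=(v_k,\dots,v_{k+N-1})$. Then $z_{k-1}$ is determined by $\xi_k$, and choosing $v_{k-1}$ amounts to choosing $w_{k-1}$. We obtain a system running backward in time:
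$$z_{k-1}=\hat C\xi_k,\qquad \xi_{k-1}=\hat A\xi_k+\hat Bw_{k-1}.$$
The matrix $\hat A_K=\hat A+\hat BK\hat C$ is a block companion matrix, and
$$\det(I-\lambda\hat A_K)=\det\big([-K\ \ I]P(\lambda)\big).\tag{3.2}$$
Every $L$ with $LP(0)$ invertible can be normalized to the form $[-K\ \ I]$. Hence
$$1/\varrho(\Sigma)=\inf_K\operatorname{sr}(\hat A_K).\tag{3.3}$$
This is a form of the classical link between squaring down and static output feedback.

## 4. Main results

### 4.1. Reachability under every body

We first identify the systems that are reachable whatever body is chosen.

**Theorem 4.1.** *The following are equivalent:*

1. *$(\Sigma,\mathcal Y)$ is reachable for every body $\mathcal Y$.*
2. *$(\Sigma,\mathcal Y)$ is reachable for every ellipsoid $\mathcal Y$.*
3. *$\Sigma$ is right-invertible and has no invariant zeros in the open unit disc.*

**Remark 4.2.** The implication $3\Rightarrow1$ is essentially the bounded-input theorem of [3]. Zeros on the unit circle are allowed, and here the statement differs from the spectral test in [1]. The integrator $x_{k+1}=x_k+u_k$ with $y_k=u_k\in[-1,1]$ is reachable, although it fails that test at $\lambda=1$. Our proofs do not use the results of [1].

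### 4.2. Reachability under some ellipsoid

**Theorem 4.3.** *The following are equivalent:*

1. *$(\Sigma,\mathcal Y)$ is reachable for some ellipsoid $\mathcal Y$.*
2. *$\Sigma$ has no invariant zeros in the open unit disc, and $\varrho(\Sigma)>1$.*

*If $p=1$, they are also equivalent to:*

3. *$(\Sigma,\mathcal Y)$ is reachable for some symmetric body $\mathcal Y$.*

**Example 4.4.** The example in [1] is the plant $x_1^+=x_2+u$, $x_2^+=x_1$ with output $(u,x_2)$. Taking $v=x_2$ gives $P=(\lambda^2-1,\ 1)^T$, so $\varrho=\infty$.

Now constrain $(u,x_1)$ instead. Then $P=(\lambda^2-1,\ \lambda)^T$, and there are still no invariant zeros. Each combination of the two entries either vanishes at $0$ or has roots with product $-1$. Hence $\varrho=1$, and no symmetric body makes this system reachable.

Löfberg [9] proved that it is NP-hard to decide whether a rational single-input continuous-time plant is stabilizable by static output feedback. This has the following consequence.

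**Corollary 4.5.** *It is NP-hard to decide whether a rational single-input system is reachable under some ellipsoid.*

### 4.3. Reachability under some symmetric body

Since the dynamics are linear and the constraints convex, one might expect Theorem 4.3 to hold for all $p$. It does not.

**Theorem 4.6.** *There is a single-input system $\Sigma$ without invariant zeros such that $(\Sigma,[-1,1]^s)$ is reachable and $\varrho(\Sigma)<1$. In particular, $\Sigma$ is reachable under no ellipsoid.*

**Remark 4.7.** A constraint set acts on the backward system as the set-valued static feedback $(z,w)\in\mathcal Y$. The proof gives a plant with no stabilizing linear static feedback, and a feedback of this kind which never runs out of choices and keeps the state bounded whichever choices are made. Nonlinear feedback is known to outperform linear feedback for uncertain time-varying plants [10]. Here the plant is fixed and the graph of the feedback must be convex.

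The radius cannot be very small, however.

**Theorem 4.8.** *Let $p\ge1$. If $(\Sigma,\mathcal Y)$ is reachable for some symmetric body $\mathcal Y$, then $\Sigma$ has no invariant zeros in the open unit disc, and*
$$\frac1{\varrho(\Sigma)}\le\min\big\{\sqrt p,\ \ 1+\sqrt r,\ \ 25+6\log_2p\big\}.$$

None of these bounds depends on the state dimension. For a single-input system without invariant zeros in the open unit disc, $\varrho>1$ is therefore sufficient for a suitable symmetric body to exist, and $\varrho\ge1/2$ is necessary.

## 5. Proofs

We begin with three lemmas. Fix a body $\mathcal Y$, and call a sequence $v$ admissible if $P(\sigma)v$ takes values in $\mathcal Y$. Since $P$ has a polynomial left inverse, admissible sequences on $\mathbb N$ or $\mathbb Z$ are uniformly bounded. We say that $(P,\mathcal Y)$ is *extendable* if every admissible sequence on $\mathbb N$ extends to an admissible sequence on $\mathbb Z$ that vanishes for all sufficiently negative $k$.

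**Lemma 5.1.** *$(\Sigma,\mathcal Y)$ is reachable if and only if $(P,\mathcal Y)$ is extendable and $\Sigma$ has no invariant zeros in the open unit disc.*

*Proof.* Reachability means that every $\eta$ on $\mathbb N$ with outputs in $\mathcal Y$ has an extension to $\mathbb Z$ that keeps the outputs in $\mathcal Y$ and vanishes in the far past.

Suppose this holds. Every $v$ on $\mathbb N$ comes from some $\eta$ through (3.1), so $(P,\mathcal Y)$ is extendable. Suppose that $\Delta_i(\sigma)=(\sigma-\lambda)\Delta'(\sigma)$ with $|\lambda|<1$, and put $f=\Delta'(\sigma)\eta_i$. The condition $v=0$ on $\mathbb N$ leaves the first $\deg\Delta_i$ values of $\eta_i$ free, so it allows $|f_0|$ to be arbitrarily large. But an extension satisfies $f_{k+1}=\lambda f_k+v_{i,k}$. Thus $|f_0|\le\sup|v|/(1-|\lambda|)$, contradicting the uniform bound on $v$.

For the converse, take $\eta$ on $\mathbb N$ and extend the corresponding $v$. Choose $T\ge N$ with $v_k=0$ for $k<N-T$. Since $\Delta_i(0)\neq0$, we can solve $\Delta_i(\sigma)\eta_i=v_i$ backward down to time $-T$. Read backward, this equation is a controllable system with input $v_i$ and eigenvalues in the closed unit disc. By [3], any state of such a system can be steered to zero in finite time by arbitrarily small inputs.

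Replace $v_k$, $k<-T$, by such inputs followed by zeros. The outputs at times $k\ge-T$ are unchanged. The earlier ones are small, and so lie in $\mathcal Y$. The last $m-r$ components of $\eta$ are extended by zero. ∎

Let $\Omega$ be the set of vectors $\xi_0$ arising from admissible sequences on $\mathbb N$. Put
$$\mathcal Y(z)=\{w:(z,w)\in\mathcal Y\},\qquad \mathcal Z=\{z:\mathcal Y(z)\ne\emptyset\}.$$
We will also use a simple tapering identity. If $v$ is bounded and the scalar sequence $\phi$ has increments at most $1/J$ in absolute value, then
$$P(\sigma)(\phi v)=\phi\,P(\sigma)v+O(1/J)\tag{5.1}$$
uniformly in time.

**Lemma 5.2.**

1. *$\Omega$ is a body, and is symmetric if $\mathcal Y$ is. If $\xi\in\Omega$ and $w\in\mathcal Y(\hat C\xi)$, then $\hat A\xi+\hat Bw\in\Omega$.*
2. *If $(P,\mathcal Y)$ is extendable, then $\hat C\Omega\subseteq\mathcal Z$, and each $\xi\in\Omega$ can be taken to $0$ by finitely many steps as in part 1.*
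3. *Let $\theta<1$. If every admissible $v$ on $\mathbb N$ allows a choice of $v_{-1}$ with $y_{-1}\in\theta\mathcal Y$, then $(P,\mathcal Y)$ is extendable.*

*Proof.* The admissible sequences form a convex set that is compact in the product topology and contains all uniformly small sequences. So $\Omega$ is a body. The rest of parts 1 and 2 follows from the definitions.

For part 3, repeat the hypothesis to extend $v$ to $\mathbb Z$ with $y_k\in\theta\mathcal Y$ for all $k<0$. Multiply it by $\phi_k=\max\{0,\min\{1,1+k/J\}\}$. Nothing changes on $\mathbb N$, and by (5.1) the product is admissible for large $J$. ∎

**Lemma 5.3.** *If $(P,\mathcal Y)$ is extendable and $Kz\in\operatorname{ri}\mathcal Y(z)$ for all $z\in\mathcal Z$, then $\operatorname{sr}(\hat A_K)<1$.*

*Proof.* Suppose that $f\hat A_K=\lambda f$ for a complex row $f\ne0$ and $|\lambda|\ge1$. Let $\xi$ maximize $|f\xi|$ over $\Omega$. The maximum is positive. The convex function $w\mapsto|f(\hat A\xi+\hat Bw)|$ is at most $|f\xi|$ on $\mathcal Y(\hat C\xi)$. At the relative interior point $K\hat C\xi$ it equals $|\lambda||f\xi|$. It is therefore identically $|f\xi|$ on that set. So every step from a maximizer leads to a maximizer, which contradicts Lemma 5.2.2. ∎

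### 5.1. Proof of Theorem 4.1

$3\Rightarrow1$: When $p=0$ we can always arrange $y_{-1}=0$. Apply Lemmas 5.2.3 and 5.1.

$1\Rightarrow2$ is trivial.

$2\Rightarrow3$: The condition on the zeros follows from Lemma 5.1. Suppose that $p>0$. The first $p$ rows of $P$ are nonzero, so there are $\lambda\in(0,1)$ and $v^*$ with $P(\lambda)v^*=(z^*,w^*)$ and $z^*\ne0$. Choose $K$ with $Kz^*=w^*$. By (3.2), $\operatorname{sr}(\hat A_K)>1$. Lemmas 5.1 and 5.3 show that reachability fails for the ellipsoid $|w-Kz|^2+|z|^2\le1$. ∎

### 5.2. Proof of Theorem 4.3

$1\Rightarrow2$: For an ellipsoid, the center of $\mathcal Y(z)$ is linear in $z$. Apply Lemmas 5.1 and 5.3 and equation (3.3).

$2\Rightarrow1$: Choose $K$ with $\operatorname{sr}(\hat A_K)<1$, and let
$$\mathcal Y=\{(z,w):|w-Kz|^2+\varepsilon^2|z|^2\le1\}.$$
Along an admissible sequence, $\xi_k$ is bounded and $\xi_k=\hat A_K\xi_{k+1}+\hat B(w_k-Kz_k)$. Hence $|\xi_0|\le\sum_{k\ge0}\|\hat A_K^k\hat B\|$, independently of $\varepsilon$. For small $\varepsilon$, the choice $w_{-1}=Kz_{-1}$ gives $y_{-1}\in\frac12\mathcal Y$. Lemmas 5.2.3 and 5.1 apply.

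Now let $p=1$. Only $3\Rightarrow2$ needs proof. Write $\mathcal Z=[-z^*,z^*]$ and choose $K$ with $Kz^*\in\operatorname{ri}\mathcal Y(z^*)$. The same holds at $-z^*$ by symmetry. For $|z|<z^*$, the point $(z,Kz)$ is interior to $\mathcal Y$. So Lemmas 5.1 and 5.3 apply again. ∎

### 5.3. Proof of Corollary 4.5

The closed-loop polynomials of a strictly proper single-input plant have the form $\chi_0+\sum K_i\chi_i$, with $\deg\chi_i<\deg\chi_0$. If the greatest common divisor of all the $\chi_i$, $i\ge0$, is not Hurwitz, the plant is not stabilizable. Otherwise, cancel it and discard linearly dependent $\chi_i$. With $N=\deg\chi_0$, let $P$ have entries
$$(1+\lambda)^N\chi_i\Big(\frac{1-\lambda}{1+\lambda}\Big).$$
These are independent and have no common root. Moreover, $LP$ has no root in the closed unit disc exactly when $\sum L_i\chi_i$ is Hurwitz of degree $N$. So the plant is stabilizable if and only if $\varrho(\Sigma_P)>1$. The construction takes polynomial time, and Theorem 4.3 completes the reduction. ∎

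### 5.4. Proof of Theorem 4.6

The backward system will be a large bank of slightly unstable oscillators with one unmeasured direction. That direction prevents any linear feedback from damping all the oscillators. We construct a nonlinear feedback that keeps them bounded, and show that making its graph convex costs only a lower-order term.

Put $(\nu_1,\nu_2)=(\frac13,\frac23)$. On the quadrant $Q=[0,\infty)^2$, define
$$\psi(\rho)=\rho_1+\rho_2+\sqrt{\rho_1^2+\rho_2^2},\qquad \mathcal S\gamma=\sum_{j=1}^2\big(\rho_j\gamma_j\,\partial_j\psi-\nu_j\,\partial_j(\rho_j\gamma_j)\big).$$
Here $\rho_j\partial_j\psi$ is extended continuously by zero at the origin. The operator $\mathcal S$ is of the type used in Stein's method. The next lemma rests on the fact that no probability measure annihilates its range.

**Lemma 5.4.** *There is a smooth $\gamma:\mathbb R^2\to\mathbb R^2$, constant outside a compact set, with $\mathcal S\gamma\le-3$ on $Q$.*

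*Proof.* Euler's identity gives $\mathcal S(-1,-1)=1-\psi$. Consider the affine space of functions
$$\frac{1-\psi+\mathcal S\gamma}{1+\psi},\qquad\gamma\in C_c^\infty(\mathbb R^2;\mathbb R^2).$$
They are continuous on the compact space $Q\cup\{\infty\}$, with value $-1$ at $\infty$. If one of them is strictly negative, a large multiple of $\gamma-(1,1)$ proves the lemma.

Otherwise, the Hahn–Banach theorem gives a probability measure $\mu_0$ on $Q\cup\{\infty\}$ against which all these functions have nonnegative integral. Then $\mu=(1+\psi)^{-1}\mu_0|_Q$ satisfies $\int\mathcal S\gamma\,d\mu=0$ for all $\gamma\in C_c^\infty$.

In the open quadrant this says that $\nu_j\partial_j\mu=-(\partial_j\psi)\mu$ as distributions. Equating the mixed derivatives gives
$$(\nu_1^{-1}-\nu_2^{-1})(\partial_1\partial_2\psi)\,\mu=0.$$
Since $\nu_1\ne\nu_2$ and $\partial_1\partial_2\psi<0$ there, $\mu$ vanishes on the open quadrant.

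Next take $\gamma=(\phi(J\rho_1)\chi(\rho_2),0)$, with $\phi,\chi\in C_c^\infty(\mathbb R)$ and $\phi(0)=1$. As $J\to\infty$, the functions $\mathcal S\gamma$ converge boundedly to $-\nu_1\chi(\rho_2)\mathbf 1_{\{\rho_1=0\}}$. So $\mu$ vanishes on $\{\rho_1=0\}$, and likewise on $\{\rho_2=0\}$. Thus $\mu_0$ is the point mass at $\infty$, and all the integrals equal $-1$, a contradiction. ∎

**Step 1: a convex feedback.** For $x\in\mathbb C^2$, put $\rho(x)=(|x_1|^2,|x_2|^2)$ and
$$\Psi(x)=\psi(\rho(x))=|x|^2+\|x\|_4^2,\qquad\kappa_0(x)=\sum_j\gamma_j(\rho(x))\operatorname{Re}x_j.$$
The function $\Psi$ is $C^1$ and homogeneous of degree two. The function $\kappa_0$ is smooth and odd, with bounded first and second derivatives.

Regard $\mathbb C^{2M}$ as a real space with elements $\zeta=(\zeta^1,\dots,\zeta^M)$, where $\zeta^i\in\mathbb C^2$. Define
$$V(\zeta)=\sum_i\Psi(\zeta^i),\qquad\kappa(\zeta)=\sum_i\kappa_0(\zeta^i),\qquad\ell(\zeta)=\frac1M\sum_{j=1}^{2M}\operatorname{Re}\zeta_j.$$
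Let $b=(1,\dots,1)$ and $d=(\nu_1,\nu_2,\dots,\nu_1,\nu_2)$. Then $\ell(d)=1$ and $|d|^2=5M/9$. The projection $\Pi\zeta=\zeta-\ell(\zeta)d$ onto $\ker\ell$ has norm at most $1+\sqrt{10}/3<3$. For $z\in\ker\ell$, put
$$\Phi(z)=\min_{t\in\mathbb R}V(z+td).$$

Since $V-|\cdot|^2$ is convex, so is $V-|\Pi\cdot|^2/9$. Minimizing along $d$ shows that $\Phi-|\cdot|^2/9$ is convex. The Hessian of $\kappa$ is block diagonal, so there is $c_0>0$, independent of $M$, such that both $c_0\Phi\pm\kappa$ are convex on $\ker\ell$. Hence
$$\mathcal Y_0=\{(z,w)\in\ker\ell\times\mathbb R:\ |w-\kappa(z)|\le c_0(M-\Phi(z))\}$$
is a symmetric body. Its projection on the $z$ variable is $\mathcal Z_0=\{\Phi\le M\}$.

**Step 2: the averaged drift.** Write $\alpha=\partial_dV$ and $\beta=\partial_bV$ for the directional derivatives, and set
$$\Gamma(\zeta)=2V(\zeta)+\beta(\zeta)\kappa(\Pi\zeta)+c_0|\beta(\zeta)|\big(M-\Phi(\Pi\zeta)\big).$$
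Let $\mathbb E$ denote the average obtained by multiplying the $2M$ coordinates of $\zeta$ by independent uniform phases. We claim that, uniformly on $\{V=M\}$,
$$\mathbb E\,\Gamma\le-M+O(\sqrt M).\tag{5.2}$$

Each of $\alpha$, $\beta$ and $M\ell$ is a sum of independent centered terms of size $O(|\zeta^i|)$. Since $\sum|\zeta^i|^2\le M$, their $L^4$ norms are $O(\sqrt M)$. Also, $\partial_d\kappa$ is a sum of $M$ independent bounded terms, so its standard deviation is $O(\sqrt M)$.

Convexity of $V-|\cdot|^2$ gives $V(\zeta+td)\ge M+t\alpha+t^2|d|^2$. Hence $0\le M-\Phi(\Pi\zeta)\le\alpha^2/M$, and the last term of $\Gamma$ has mean $O(\sqrt M)$.

Taylor's formula gives $\kappa(\Pi\zeta)=\kappa(\zeta)-\ell\,\partial_d\kappa(\zeta)+O(M\ell^2)$. By Hölder's inequality,
$$\mathbb E[\beta\,\kappa(\Pi\zeta)]=\mathbb E[\beta\kappa]-\mathbb E[\beta\ell]\;\mathbb E[\partial_d\kappa]+O(\sqrt M).$$
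Within a block, $\partial_{(1,1)}\Psi=2\sum_j\partial_j\psi\operatorname{Re}x_j$ and $\mathbb E[\operatorname{Re}x_j\operatorname{Re}x_l]=\delta_{jl}\rho_j/2$. Evaluating the $i$th summands at $\rho(\zeta^i)$, we get
$$\mathbb E[\beta\kappa]=\sum_{i,j}\rho_j\gamma_j\partial_j\psi,\qquad\mathbb E[\beta\ell]=\frac VM=1,\qquad\mathbb E[\partial_d\kappa]=\sum_{i,j}\nu_j\partial_j(\rho_j\gamma_j).$$
The main term is therefore $\sum_i(\mathcal S\gamma)(\rho(\zeta^i))\le-3M$. This proves (5.2).

Fix $M$ so large that $\mathbb E\,\Gamma<0$ on $\{V=M\}$. By compactness, the same holds on a shell $\{M-3\tau\le V\le M\}$, for some $\tau\in(0,M/3)$.

**Step 3: the oscillators.** Let $U=\operatorname{diag}(e^{\mathrm i\omega_j})$, where $\omega_1,\dots,\omega_{2M},\pi$ are rationally independent. Consider
$$\zeta_{t+1}=U\big((1+\varepsilon)\zeta_t+\varepsilon bw_t\big),\qquad z_t=\Pi\zeta_t.\tag{5.3}$$
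We claim that, for all small $\varepsilon>0$,
$$\zeta_0=0\ \text{ and }\ (z_t,w_t)\in\mathcal Y_0\ \ (0\le t<t_1)\quad\Longrightarrow\quad V(\zeta_{t_1})\le M-\tau.\tag{5.4}$$

By Weyl's equidistribution theorem, the time averages of $\Gamma(U^t\zeta)$ converge to $\mathbb E\,\Gamma$. They are equicontinuous, so the convergence is uniform on the shell. Choose $T$ with $\sum_{t<T}\Gamma(U^t\zeta)\le-1$ on the shell.

Since $V\circ U=V$, any step with $(z_t,w_t)\in\mathcal Y_0$ satisfies
$$V(\zeta_{t+1})\le V(\zeta_t)+\varepsilon\Gamma(\zeta_t)+o(\varepsilon),$$
uniformly on $\{V\le M\}$. Start from a point $\zeta$ with $V(\zeta)\le M-2\tau$. After $t\le T$ such steps the state is $U^t\zeta+O(\varepsilon)$, so $V$ has changed by at most $\tau$ when $\varepsilon$ is small. If $\zeta$ is in the shell, the change after $T$ steps is at most $-\varepsilon+o(\varepsilon)<0$. By induction, $V\le M-2\tau$ at multiples of $T$, and $V\le M-\tau$ in between. This proves (5.4).

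Now reverse time by putting $k=-t$, so that $\sigma$ is the delay in $t$. Regarding $U$ as a real matrix, define
$$a(\lambda)=\det(I-(1+\varepsilon)\lambda U),\qquad G(\lambda)=\varepsilon\lambda\,a(\lambda)(I-(1+\varepsilon)\lambda U)^{-1}Ub.$$
These are polynomials of degree at most $4M$, and $w=a(\sigma)v$, $\zeta=G(\sigma)v$ solve (5.3). Put $P^0=(\Pi G,a)$, so that $P^0(0)=(0,1)$.

The eigenvalues of $U$ are simple and nonreal, and $b$ has a component along every eigenvector. At a root of $a$, the vector $G$ is therefore an eigenvector of the complexification of $U$, and is not a multiple of $d$. So $P^0$ never vanishes.

Let $v$ be admissible for $(P^0,\mathcal Y_0)$ on $k\ge0$, and let $0<c<1$. Let $\phi_k$ equal $1$ for $k\le4M$ and then decrease slowly to $0$. By (5.1), $c\phi v$ is admissible, and it vanishes for large $k$. Apply (5.4) to it and let $c\to1$. This gives $V(\zeta)\le M-\tau$ at time $k=-1$. By homogeneity, $z_{-1}\in\theta_0\mathcal Z_0$ with $\theta_0=\sqrt{1-\tau/M}<1$. Hence $v_{-1}$ can be chosen so that
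$$(z_{-1},w_{-1})\in\theta_0\mathcal Y_0.\tag{5.5}$$

**Step 4: the cube.** Choose $\delta>0$ with $\theta=(1+\delta)^2\theta_0+\delta<1$. Let $\|\cdot\|_0$ be the norm with unit ball $\mathcal Y_0$. Choose linear functionals $f_1,\dots,f_{s-1}$ with
$$\max_i|f_i|\le\|\cdot\|_0\le(1+\delta)\max_i|f_i|.$$
Let $c_1$ be the maximum of $|w|$ on $\mathcal Y_0$. Choose $g>0$ so small that $\sup|w|\le c_1$ implies $\sup|g\,a(\sigma)w|\le\delta$, for all $\varepsilon\in[0,1]$. None of these choices depends on $\varepsilon$.

Let $P$ be the column with entries
$$a(\lambda)/c_1\qquad\text{and}\qquad f_i(P^0(\lambda))+g\lambda^ia(\lambda)^2\quad(1\le i<s).$$
A common root would be a root of $a$ and then of $P^0$, so there is none. The entries have distinct degrees and are thus independent, also at $\varepsilon=0$. We take $\Sigma=\Sigma_P$.

Let $v$ be admissible for $(P,[-1,1]^s)$ on $\mathbb N$. Then $|w_k|\le c_1$ for $k\ge0$, so the terms $g\sigma^ia(\sigma)w$ are at most $\delta$ in modulus for $k\ge-1$. It follows that $(1+\delta)^{-2}v$ is admissible for $(P^0,\mathcal Y_0)$. By (5.5), some $v_{-1}$ gives $(P(\sigma)v)_{-1}\in[-\theta,\theta]^s$. Lemmas 5.2.3 and 5.1 show that $(\Sigma,[-1,1]^s)$ is reachable.

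**Step 5: the radius.** Let $\chi=LP$ have no root in $|\lambda|<1/2$, and normalize it by $\chi(0)=1$. Its degree is bounded, so its coefficients are bounded. The entries of $P$ are continuous in $\varepsilon$ and independent at $\varepsilon=0$. Hence $L$ lies in a fixed compact set for all small $\varepsilon$, and the estimates below are uniform in $L$.

We can write
$$\chi=a-F(G)+a^2R,$$
where $R$ is a polynomial with $R(0)=0$, and $F(\zeta)=\operatorname{Re}\sum F_j\zeta_j$ is a real functional that factors through $\Pi$. Since $F(d)=0$ and $d$ has positive entries, $\operatorname{Re}F_j\ge0$ for some $j$. Fix this $j$.

At $\varepsilon=0$, the polynomial $\chi=a(1+aR)$ has a simple root at $e^{-\mathrm i\omega_j}$. For small $\varepsilon$ it therefore has a root $\lambda=e^{-\mathrm i\omega_j}+O(\varepsilon)$. We have
$$\frac\chi a=1+aR-\frac\varepsilon2\sum_l\left(\frac{F_l\lambda e^{\mathrm i\omega_l}}{1-(1+\varepsilon)\lambda e^{\mathrm i\omega_l}}+\frac{\bar F_l\lambda e^{-\mathrm i\omega_l}}{1-(1+\varepsilon)\lambda e^{-\mathrm i\omega_l}}\right).$$
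Clearing the one small denominator and evaluating at the root gives
$$1-(1+\varepsilon)\lambda e^{\mathrm i\omega_j}=\tfrac12\varepsilon F_j+O(\varepsilon^2).$$
Consequently,
$$|\lambda|=1-\varepsilon\big(1+\tfrac12\operatorname{Re}F_j\big)+O(\varepsilon^2)\le1-\varepsilon/2.$$
So $\varrho(\Sigma)\le1-\varepsilon/2$ for small $\varepsilon$. The statement about ellipsoids follows from Theorem 4.3. ∎

### 5.5. Proof of Theorem 4.8

The condition on the zeros follows from Lemma 5.1. By Lemma 5.2, $\hat C\Omega\subseteq\mathcal Z$.

**The square-root bounds.** Give $\mathbb R^s$ the norm with unit ball $\mathcal Y$. Suppose that the projection $(z,w)\mapsto(z,Kz)$ has norm $c\ge1$. For $\xi\in\Omega$, Lemma 5.2.1 applies to $\xi/c$ with $w=K\hat C\xi/c$. Thus $\hat A_K\Omega\subseteq c\,\Omega$, and $\operatorname{sr}(\hat A_K)\le c$.

The Kadec–Snobar theorem [11] states that each $j$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt j$. Applying it to $\{0\}\times\mathbb R^r$ and taking the complementary projection gives $c\le1+\sqrt r$. Applying it to $\mathbb R^p\times\{0\}$ in the dual space and taking the adjoint gives $c\le\sqrt p$. Now use (3.3).

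**The logarithmic bound.** Put $c=25+6\log_2p$. Let $h$ and $h_{\mathcal Y}$ be the support functions of $\Omega$ and $\mathcal Y$. Both are norms. Define the seminorm
$$\mathcal N(q,a)=h(\hat A^Tq+\hat C^Ta)+h_{\mathcal Y}(-a,\hat B^Tq),\qquad a\in\mathbb R^p.$$
Convex duality and Lemma 5.2.1 give
$$\min_a\mathcal N(q,a)=\max\{\langle q,\hat A\xi+\hat Bw\rangle:\xi\in\Omega,\ w\in\mathcal Y(\hat C\xi)\}\le h(q).$$
Let $a(q)$ be the minimizer of least Euclidean norm. It is measurable and $O(|q|)$.

Let $g$ be a standard Gaussian vector. For positive semidefinite $X$, put $\Lambda(X)=(\mathbb E\,h(X^{1/2}g)^2)^{1/2}$. We claim that for each such $X\ne0$ there is a $K$ with
$$\Lambda(\hat A_K^TX\hat A_K)<c\,\Lambda(X).\tag{5.6}$$

Put $q=X^{1/2}g$ and $f(g)=(q,a(q))$, and write $\|f\|=(\mathbb E\,\mathcal N(f)^2)^{1/2}$. Then $\|f\|\le\Lambda(X)$. Let $f=\sum_{j\ge0}f_j$ be the Hermite expansion. Its linear part is $f_1=(q,Hg)$ for some matrix $H$, and all other parts take values in $\{0\}\times\mathbb R^p$.

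We bound $f_1$ by adapting Pisier's proof of the $K$-convexity estimate [12, Ch. 2]. For $|t|\le1$, the function
$$T_tf(g)=\mathbb E_{g'}f\big(tg+\sqrt{1-t^2}\,g'\big)=\sum_jt^jf_j(g)$$
satisfies $\|T_tf\|\le\|f\|$. Let $l=\lceil\log_2p\rceil+3$. Bernstein's inequality gives $|\chi'(0)|\le2l\max_{[-1/2,1/2]}|\chi|$ for polynomials $\chi$ of degree at most $l$. So there is a signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $2l$, with $\int\chi\,d\mu=\chi'(0)$ for these polynomials. Its moments of order above $l$ are at most $l2^{-l}$ in modulus.

By John's theorem, $\mathcal N$ is within a factor $\sqrt p$ of a Euclidean norm on $\{0\}\times\mathbb R^p$. Parseval's identity then gives
$$\Big\|\int T_tf\,d\mu-f_1\Big\|\le\sqrt p\;l2^{-l}\,\|f-f_1\|\le\tfrac12\big(\|f\|+\|f_1\|\big).$$
The integral has seminorm at most $2l\|f\|$. Hence $\|f_1\|\le(4l+1)\Lambda(X)$.

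By Gaussian regression, $Hg=K^T\hat B^Tq+e$ for some $K$, with $e$ independent of $\hat B^Tq$. Then
$$\hat A_K^Tq=(\hat A^Tq+\hat C^THg)-\hat C^Te.$$
The inclusion $\hat C\Omega\subseteq\mathcal Z$ and Jensen's inequality give
$$h(-\hat C^Te)\le h_{\mathcal Y}(-e,0)\le\mathbb E\big[h_{\mathcal Y}(-Hg,\hat B^Tq)\,\big|\,e\big].$$
So $\Lambda(\hat A_K^TX\hat A_K)$ is at most the sum of the $L^2$ norms of the two terms of $\mathcal N(f_1)$. That sum is at most $\sqrt2\|f_1\|$. Since $\sqrt2(4l+1)<c$, this proves (5.6).

For fixed $X$, the matrices $K$ satisfying (5.6) form a convex set. For fixed $K$, the condition is open in $X$. A partition of unity therefore gives a continuous choice $K=K(X)$ on the positive semidefinite matrices of trace one. For $\varepsilon>0$, apply Brouwer's theorem to the map that sends $X$ to $\hat A_K^TX\hat A_K+\varepsilon I$ divided by its trace. We obtain $X$ and $\lambda>0$ with
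$$\hat A_K^TX\hat A_K+\varepsilon I=\lambda^2X.$$
This equation shows that $X$ is positive definite and that $\operatorname{sr}(\hat A_K)\le\lambda$. Since $\Lambda$ is subadditive, (5.6) gives
$$\lambda\,\Lambda(X)\le c\,\Lambda(X)+\sqrt\varepsilon\,\Lambda(I).$$
On the positive semidefinite matrices of trace one, $\Lambda$ is bounded away from zero. Letting $\varepsilon\to0$ gives $\inf_K\operatorname{sr}(\hat A_K)\le c$, and (3.3) completes the proof. ∎

## 6. Conclusion

For a controllable system that is not right-invertible, the invariant zeros do not decide whether some bounded constraint gives reachability. For ellipsoids, and for all symmetric bodies when $p=1$, the missing condition is static output feedback stabilizability of the backward system. For large $p$, a cube can succeed where all ellipsoids fail. Theorem 4.8 limits the advantage of any symmetric body to a logarithmic factor in the squaring-down radius.

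We have not obtained an exact criterion for symmetric bodies when $p\ge2$. The example of Theorem 4.6 has large dimension, and we show only that its radius is slightly below one. It remains open whether such an example exists with $p=2$, and whether the logarithm can be replaced by a constant. The existence problem for nonsymmetric bodies is also open.

## References

[1] M. D. Kaba and M. K. Camlibel, *A characterization of controllability for discrete-time linear systems with convex constraints*, arXiv:1812.01648, 2018.

[2] M. D. Kaba and M. K. Camlibel, *A spectral characterization of controllability for linear discrete-time systems with conic constraints*, SIAM J. Control Optim., 53 (2015).

[3] E. D. Sontag, *An algebraic approach to bounded controllability of linear systems*, Internat. J. Control, 39 (1984), pp. 181–188.

[4] W. P. M. H. Heemels and M. K. Camlibel, *Controllability of linear systems with input and state constraints*, Proc. 46th IEEE Conf. Decision and Control, 2007, pp. 536–541.

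[5] J. Eising and M. K. Camlibel, *A geometric approach to convex processes: from reachability to stabilizability*, arXiv:2106.05128, 2021.

[6] M. K. Helwa and P. E. Caines, *On the control of affine systems with safety constraints: relaxed in-block controllability*, arXiv:1610.09703, 2016.

[7] M. Schulze Darup and M. Mönnigmann, *On general relations between null-controllable and controlled invariant sets for linear constrained systems*, Proc. 53rd IEEE Conf. Decision and Control, 2014, pp. 6323–6328.

[8] J. Leventides and N. Karcanias, *Structured squaring down and zero assignment*, Internat. J. Control, 81 (2008), pp. 294–306.

[9] J. Löfberg, *Static output-feedback stabilization is NP-hard*, arXiv:2609.16886, 2026.

[10] F. Blanchini and A. Megretski, *Robust state feedback control of LTV systems: nonlinear is better than linear*, IEEE Trans. Automat. Control, 44 (1999).

[11] M. I. Kadec and M. G. Snobar, *Some functionals over a compact Minkowski space*, Math. Notes, 10 (1971).

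[12] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.
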